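\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks,linkcolor={blue},citecolor={red},urlcolor={blue}}

\newtheorem{assumptionA}{\textbf{A}\hspace{-3pt}}
\newtheorem{assumptionB}{\textbf{B}\hspace{-3pt}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{note}{Note}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\heat}{\mathsf{H}}

\title{The Unadjusted Langevin Algorithm Is Pathwise Minimax Optimal For Non-Smooth Convex Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case strong error of the unadjusted Langevin algorithm for strongly convex potentials whose gradient grows at most linearly and is otherwise arbitrary. Let $\gamma$ be the stepsize, $\beta$ the inverse temperature, $\mu$ the convexity constant and $G$ an explicit bound for the typical size of the gradient. Uniformly in time, the $L^p$ distance between the algorithm and the diffusion is at most $C_p(\beta\mu)^{-1/2}\min\{\theta^{1/2},\theta^{3/4}\}$, where $\theta=\gamma\beta G^2$ and $C_p$ depends on $p$ alone. This raises the order $1/4$ of Johnston and Sabanis to $3/4$, with no hypothesis on the discontinuities. We then show that no method using the same number of fixed evaluations of the Brownian motion does better, as a function of all four parameters. In particular, for well-conditioned non-smooth potentials in dimension $d$, pathwise accuracy $\varepsilon$ costs exactly of order $d\varepsilon^{-4/3}$ evaluations per unit time.
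\end{abstract}

\section{Introduction}
Let $U:\R^d\to\R$ be convex, let $\beta>0$, and let $W$ be a $d$-dimensional Brownian motion independent of a random vector $\xi$. Our subject is the Langevin diffusion
\begin{equation}\label{eq:SDE}
dY_t=-\nabla U(Y_t)\,dt+\sqrt{2/\beta}\,dW_t,\qquad Y_0=\xi,
\end{equation}
whose invariant measure is $\pi_\beta\propto e^{-\beta U}$, together with its Euler scheme, the Unadjusted Langevin Algorithm (ULA)
\begin{equation}\label{eq:ULA}
x_{n+1}=x_n-\gamma\nabla U(x_n)+\sqrt{2/\beta}\,(W_{(n+1)\gamma}-W_{n\gamma}),\qquad x_0=\xi .
\end{equation}
We ask how far $x_n$ can be from $Y_{n\gamma}$ when $\nabla U$ is discontinuous. This strong error bounds the sampling bias, and it also governs the cost of multilevel and unbiased estimators.

Johnston and Sabanis \cite{JS} studied the question on an unbounded time interval, for strongly convex $U$. They obtained order $1/2$ in $\gamma$ when $\nabla U$ is piecewise Lipschitz with jumps on finitely many compact $C^3$ hypersurfaces, and order $1/4$ when $\nabla U$ merely grows linearly. Their remarks point to $3/4$ as the natural barrier. They also note that their first bound diverges as $\beta\to\infty$, that they track no parameter other than $\gamma$, and that their stepsize restriction is more severe than in the smooth case.

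Most of the sampling literature on non-smooth potentials compares laws and not paths. Order $1/2$ in $W_2$ follows from the variational approach of \cite{DMM,FH}. Pathwise arguments give order $1/4$, see \cite{Leh}, and see \cite{JLMS,LMS} for semi-convex potentials. For the Moreau--Yosida smoothing of a composite potential, Xin and Zhang bound the stationary bias by $\tilde O(\gamma^{3/4})$ in \cite{XZ1} and by $\tilde O(\gamma)$ in \cite{XZ2}, with stepsizes restricted by the smoothing parameter.

In numerical analysis, order $3/4$ is known to be optimal for scalar equations with piecewise regular drift, among methods which evaluate $W$ at fixed times \cite{MY1,MY2,Ell}. For additive noise the scalar Euler scheme attains $3/4-$ in $L^2$ \cite{NS}. For multidimensional piecewise Lipschitz drift one has order $1/2-$ by \cite{MRY}, and for additive noise order $\frac12+\frac1{2\max(2,d,p)}-$ in $L^p$ by \cite[Corollary 1.8]{DGL}. These results hold on bounded time intervals, and their constants are not quantified in the dimension or the noise level.

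Here we find the exact worst-case error. Theorem \ref{th:main} gives order $3/4$ in every $L^p$, uniformly in time, under the weaker of the two sets of hypotheses in \cite{JS}. The jumps of $\nabla U$ may be dense, and its derivative may have a Cantor part. The bound is explicit in every parameter except $p$, and it follows from a finite-time result for Lipschitz convex potentials, Theorem \ref{th:lip}. Theorem \ref{th:lower} is a matching lower bound for all methods based on fixed evaluations of $W$. In natural units, with $n\ge d$ evaluations per unit time, the optimal error is of order $(d/n)^{3/4}$.

The upper bound uses no transformation of the drift and no change of measure, both of which tend to produce exponential constants. Instead we use the subgradient inequality, as in the error analysis of gradient flows \cite{NSV} and in \cite{DMM}, to bound the squared error by a quadrature error for $U$ itself. The potential also takes over the role which the distance to the hypersurfaces plays in the local time argument of \cite{JS}. The quadrature error is then removed by a corrector. Reduction to a quadrature problem goes back to \cite{NS}, and a discrete Poisson corrector combined with averaged curvature appears in \cite{XZ1}. Our main new ingredient is a dimension-free pointwise estimate for the corrector, which rests on the convexity of Gaussian averages of $U$ in the standard deviation. Higher moments follow by a John--Nirenberg argument, compare \cite{Le}.

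For the lower bound we estimate a conditional variance given the observations, as in \cite{CC}. The hard potential is an $\ell^1$ penalty whose $2^d$ affine pieces are shifted by independent Gumbel variables. The idea of using exponentially many random facets is suggested by Nazarov's convex sets of maximal Gaussian perimeter \cite{Naz}.

\subsection{Assumptions}
Throughout, $\nabla U$ denotes an arbitrary fixed Borel selection of the subdifferential of $U$, so it is defined everywhere. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. Theorem \ref{th:main} uses the following three assumptions.

\begin{assumptionA}\textbf{(Strong Convexity)}
For some $\mu>0$ the function $U-\frac\mu2|\cdot|^2$ is convex. We denote the minimiser of $U$ by $x_*$.
\end{assumptionA}

\begin{assumptionA}\textbf{(Linear Growth)}
For some $m,L\ge0$ and all $x\in\R^d$ one has $|\nabla U(x)|\le m+L|x-x_*|$.
\end{assumptionA}

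\begin{assumptionA}\textbf{(Initial Moments)}
All moments of $|\xi|$ are finite.
\end{assumptionA}

Centring the growth bound at $x_*$ only changes the value of $m$. Note that \textbf{A1} and \textbf{A2} force $L\ge\mu$. Theorem \ref{th:lip} uses a single assumption instead.

\begin{assumptionB}\textbf{(Lipschitz Convexity)}
The function $U$ is convex and $G$-Lipschitz for some $G>0$.
\end{assumptionB}

\subsection{Well-Posedness and Set-Up}
Put $\sigma=\sqrt{2/\beta}$ and $t_k=k\gamma$. We interpolate \eqref{eq:ULA} by
\[
X_t=X_{t_k}-(t-t_k)\nabla U(X_{t_k})+\sigma(W_t-W_{t_k}),\qquad t\in[t_k,t_{k+1}],
\]
with $X_0=\xi$, and we write $e_t=X_t-Y_t$.

\begin{prop}\label{prop:wp}
Let \textbf{A1} and \textbf{A2} hold, or let \textbf{B1} hold and put $\mu=0$. Then \eqref{eq:SDE} has a unique strong solution. Two solutions with the same noise satisfy $|Y_t-Y'_t|\le e^{-\mu(t-s)}|Y_s-Y'_s|$ for $s\le t$. In particular, if $Y^{(k)}$ is the solution started from $X_{t_k}$ at time $t_k$, then
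\begin{equation}\label{eq:restart}
|e_t|\le e^{-\mu(t-t_k)}|e_{t_k}|+|X_t-Y^{(k)}_t|,\qquad t\ge t_k.
\end{equation}
\end{prop}
\begin{proof}
The difference $Y-Y'$ is absolutely continuous, and monotonicity gives $\frac{d}{dt}|Y_t-Y'_t|^2\le-2\mu|Y_t-Y'_t|^2$. This proves the contraction and pathwise uniqueness. A measurable drift of linear growth admits a weak solution, so the Yamada--Watanabe theorem gives a strong one \cite[Section 5.3]{KS}. The triangle inequality gives \eqref{eq:restart}.
\end{proof}

\subsection{The Jensen Gap}
Assume \textbf{B1}. Since the discontinuities have no prescribed geometry, we measure how close a point is to them by the gap in Jensen's inequality. Let $Z$ be a standard Gaussian vector in $\R^d$, and set
\[
F(x,s)=EU(x+sZ),\qquad D_s(x)=F(x,s)-U(x),\qquad B_x(y)=U(y)-U(x)-\langle\nabla U(x),y-x\rangle .
\]
The function $B_x$ is convex, non-negative and $2G$-Lipschitz, and $D_s(x)=EB_x(x+sZ)$. The map $s\mapsto F(x,s)$ is even, convex and $G\sqrt d$-Lipschitz, and it is smooth for $s>0$. Hence $D_s(x)$ is non-decreasing in $s\ge0$, and $0\le D_s\le Gs\sqrt d$. We also define
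\begin{equation}\label{eq:defs}
\ell=\sigma\sqrt\gamma,\qquad \eta=\frac{\gamma G}{\ell}=\sqrt{\frac{\gamma\beta G^2}{2}},\qquad
\Lambda(x)=\sum_{j\ge0}8^{-j}D_{2^{j+2}\ell}(x).
\end{equation}
Thus $\eta$ compares the drift of one step with its noise in a single direction. Finally, let $\heat f(x)=Ef(x+\ell Z)$. For $s\ge\ell$ we have $\heat D_s=F(\cdot,\sqrt{s^2+\ell^2})-F(\cdot,\ell)\le D_{2s}$, so
\begin{equation}\label{eq:HLambda}
D_{4\ell}\le\Lambda,\qquad \heat\Lambda\le8\Lambda .
\end{equation}

\subsection{Main Theorems}
The rate is described by the function
\[
r(\theta)=\min\{\theta^{1/2},\theta^{3/4}\}.
\]

\begin{thm}\label{th:main}
Let \textbf{A1}, \textbf{A2} and \textbf{A3} hold. Let $p\ge2$, $\beta>0$ and $0<\gamma\le\frac1{2L}$, and put
\[
\rho=\sqrt{\frac d{\beta\mu}}+m\sqrt{\frac\gamma\mu},\qquad G=m+L\big(\|\xi-x_*\|_{2p}+\rho\big).
\]
There is a constant $C_p$, depending only on $p$, such that
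\begin{equation}\label{eq:main}
\sup_{t\ge0}\|X_t-Y_t\|_p\le\frac{C_p}{\sqrt{\beta\mu}}\;r(\gamma\beta G^2).
\end{equation}
\end{thm}

\begin{thm}\label{th:lip}
Let \textbf{B1} hold. There is an absolute constant $C$ such that for all $p\ge1$, all $\beta,\gamma>0$, every positive multiple $T$ of $\gamma$ and every initial condition,
\[
\Big\|\sup_{t\le T}|X_t-Y_t|\Big\|_p\le Cp\,\sqrt{\gamma\,(G^2T+d/\beta)}\;\min\{1,\gamma\beta G^2\}^{1/4}.
\]
\end{thm}

\begin{thm}\label{th:lower}
There is an absolute constant $c>0$ with the following property. For all integers $d,n\ge1$ and all $\beta,\mu>0$ there is a potential $U=\frac\mu2|\cdot|^2+g$ on $\R^d$, with $g$ convex and $\sqrt{\mu d/\beta}$-Lipschitz, such that the solution of \eqref{eq:SDE} with $\xi\sim\pi_\beta$ satisfies
\begin{equation}\label{eq:lower}
\|Y_T-\widehat Y\|_2\ge\frac{c}{\sqrt{\beta\mu}}\;r(d/n).
\end{equation}
Here $T\ge1/\mu$ is arbitrary, and $\widehat Y$ is any measurable function of $\xi$ and $(W_t)_{t\in\mathcal O}$, for any deterministic set $\mathcal O$ with at most $n$ points in $(T-1/\mu,T)$.
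\end{thm}

\begin{rem}
The two bounds match. The potential in Theorem \ref{th:lower} satisfies \textbf{A2} with $L=\mu$ and $m=2\sqrt{\mu d/\beta}$, and integration by parts gives $\|\xi-x_*\|_{2p}^2\le(d+2p)/(\beta\mu)$. For $\gamma=1/(\mu n)$ with $n\ge2$, the quantity $\gamma\beta G^2$ is therefore of order $d/n$. As $d$ and $n$ vary, $\beta G^2/\mu$ and $\gamma\mu$ take all admissible orders of magnitude. So \eqref{eq:main} cannot be improved as a function of $(\gamma,\beta,\mu,G)$, even by a method which knows $U$ completely. Theorem \ref{th:lower} does not cover adaptively chosen evaluation times, and its potential depends on $n$.
\end{rem}

\begin{rem}
By Proposition \ref{prop:wp}, $W_p(\mathcal L(x_n),\pi_\beta)$ is at most $e^{-\mu\gamma n}W_p(\mathcal L(\xi),\pi_\beta)$ plus the right side of \eqref{eq:main}. This improves both theorems of \cite{JS}, and relaxes their restriction $\gamma<\mu/(2L^2)$ to the scale $1/L$ of the smooth theory. We claim optimality only for the pathwise error, and not for the Wasserstein bias.
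\end{rem}

\begin{rem}
The right side of \eqref{eq:main} never exceeds $C_pG\sqrt{\gamma/\mu}$, so order $1/2$ holds uniformly as $\beta\to\infty$. For ULA the drop from $3/4$ to $1/2$ at low temperature occurs already when $d=2$. Take $\gamma\le1/2$, $\kappa=\sqrt\gamma/2$, $\alpha=\gamma/(2-\gamma)$, $\xi=(\alpha,\kappa)$ and
\[
U(x)=(|x^{1}|-\kappa x^{2})_++|x|^2/2,\qquad x=(x^1,x^2).
\]
Then one may take $m=2$ and $L=\mu=1$. Without noise the algorithm alternates between the points $(\pm\alpha,\kappa)$, near which $\nabla U$ is continuous. On the other hand $E|Y_t|^2\le e^{-2t}|\xi|^2+2/\beta$. Hence $\liminf_{\beta\to\infty}\sup_t\|X_t-Y_t\|_2\ge\sqrt\gamma/2$.
\end{rem}

\section{Preliminary Bounds}
\begin{note}
The letters $C$ and $c$ denote positive \textbf{absolute} constants whose values may vary, and $C_q$ depends only on $q$. We write $O(a)$ for a scalar or vector of norm at most $Ca$.
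\end{note}

This section contains moment bounds, a dimension-free estimate for convex functions, and an occupation bound for the Jensen gap.

\begin{lemma}\label{lem:moments}
Let \textbf{A1}--\textbf{A3} hold. Let $\gamma\le\frac1{2L}$, $q\ge4$ and $T=N\gamma\le2/\mu$. Then each of
\[
\sup_{k\ge0}\|x_k-x_*\|_q,\qquad\Big\|\max_{k\le N}|x_k-x_*|\Big\|_q,\qquad\Big\|\sup_{t\le T}|Y_t-x_*|\Big\|_q
\]
is at most $C_q(\|\xi-x_*\|_q+\rho)$.
\end{lemma}
\begin{proof}
We may assume $x_*=0$ and $U(0)=0$, so that $\frac\mu2|x|^2\le U(x)\le m|x|+\frac L2|x|^2$. Write $v=\nabla U(x)$. The inequality $U(\gamma v)\ge U(x)+\langle v,\gamma v-x\rangle$ gives
\[
\langle v,x\rangle\ge\gamma|v|^2+\tfrac\mu2|x|^2-\gamma m|v|-\tfrac L2\gamma^2|v|^2 .
\]
Since $\gamma L\le1/2$, it follows that
\[
|x-\gamma v|^2\le(1-\gamma\mu)|x|^2+\gamma^2\big(2m|v|-\tfrac12|v|^2\big)\le(1-\gamma\mu)|x|^2+2\gamma^2m^2 .
\]
Write $x_{k+1}=y_k+\ell z_k$, where $y_k=x_k-\gamma\nabla U(x_k)$, $\ell=\sigma\sqrt\gamma$ and $z_k$ is standard Gaussian. Then $|y_k|\le|x_k|+2\rho$. For both $\alpha=1-\gamma\mu$ and $\alpha=1$, iteration gives
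\begin{equation}\label{eq:iter}
|x_n|^2\le|\xi|^2+\sum_{k<n}\alpha^{n-1-k}\big(2\gamma^2m^2+\ell^2|z_k|^2+2\ell\langle y_k,z_k\rangle\big).
\end{equation}
Take $\alpha=1-\gamma\mu$, and let $R=\max_{k\le n}\|x_k\|_q$, which is finite. We have $(\gamma^2m^2+\ell^2d)/(\gamma\mu)\le2\rho^2$. The Minkowski and Burkholder--Davis--Gundy (BDG) inequalities in $L^{q/2}$ therefore give $R^2\le\|\xi\|_q^2+C_q\rho^2+C_q\rho R$. This proves the first bound. The second follows from the first, using \eqref{eq:iter} with $\alpha=1$, $N\le2/(\gamma\mu)$ and the maximal form of BDG. For the third, apply BDG in the same way to $|Y_t|^2\le|\xi|^2+\sigma^2td+2\sigma\int_0^t\langle Y_s,dW_s\rangle$.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $f:\R^d\to[0,\infty)$ be convex, let $s>0$, and put $M=Ef(y+sZ)$. For $|v|\le s$,
\[
f(y+v)\le7M,\qquad|f(y+v)-f(y)|\le7M|v|/s .
\]
\end{lemma}
\begin{proof}
Fix a unit vector $u$, and put $h(t)=f(y+tsu)$ and $\zeta=\langle Z,u\rangle$. Jensen's inequality gives $h(0)\le Eh(\zeta)\le M$. Either $h(1)\le h(0)$, or $h$ is non-decreasing on $[1,\infty)$. In both cases $h(1)\le M/P(\zeta\ge1)\le7M$, and likewise $h(-1)\le7M$. For $t\in[0,1]$, convexity and $h\ge0$ give $h(t)\le7M$ and $-th(-1)\le h(t)-h(0)\le th(1)$.
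\end{proof}

\begin{lemma}\label{lem:occupation}
Let \textbf{B1} hold, and let $V$ be either $X$ or $Y$, with a deterministic initial condition. Let $T=N\gamma$ and $A=G^2T+\sigma^2d$. For every integer $j\ge1$,
\[
\sum_{k<N}ED_{\ell\sqrt j}(V_{t_k})\le3jA,\qquad\text{and consequently}\qquad\sum_{k<N}E\Lambda(V_{t_k})\le CA .
\]
\end{lemma}
\begin{proof}
The drift of $V$ is bounded by $G$, so $V_{t_{k+j}}$ is within $j\gamma G$ of $V_{t_k}+\sigma(W_{t_{k+j}}-W_{t_k})$. Therefore
\[
ED_{\ell\sqrt j}(V_{t_k})\le EU(V_{t_{k+j}})-EU(V_{t_k})+j\gamma G^2 .
\]
The differences on the right telescope. Their sum over $k<N$ equals $\sum_{i<j}E[U(V_{T+t_i})-U(V_{t_i})]$, which is at most $jG(GT+\sigma\sqrt{dT})$. This proves the first bound. The second follows because $\sum_j8^{-j}4^{j+2}<\infty$.
\end{proof}

\section{Quadrature Bounds}
Throughout this section \textbf{B1} holds and $\eta\le1$. The process $V$ is either $X$ or $Y$, started at a point $x$. We study the mean of $\int_0^\gamma(U(V_t)-U(x))\,dt$. Estimating it directly would lead to strong order $1/2$. Proposition \ref{prop:quad} shows that it is a telescoping term plus a remainder which is smaller by a factor $\eta$. Lemma \ref{lem:step} compares one step of $V$ with a Brownian step, and Lemmas \ref{lem:mixed} and \ref{lem:corrector} construct the telescoping term.

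\begin{lemma}\label{lem:step}
For $0\le t\le\gamma$,
\begin{align}
EV_t&=x-t\nabla U(x)+O(\gamma\Lambda(x)/\ell),\label{eq:mean}\\
EU(V_t)&=U(x)+D_{\sigma\sqrt t}(x)-t|\nabla U(x)|^2+O(\eta\Lambda(x)).\label{eq:meanU}
\end{align}
\end{lemma}
\begin{proof}
Put $y=x+\sigma W_t$, so that $|V_t-y|\le\gamma G=\eta\ell\le\ell$. Let $M$ be the average of $B_x(y+2\ell Z)$ over an independent $Z$. Then $EM\le D_{4\ell}(x)\le\Lambda(x)$. By Lemma \ref{lem:convex}, $0\le B_x\le7M$ on the ball of radius $\ell$ about $V_t$. The vector $\nabla U(V_t)-\nabla U(x)$ is a subgradient of $B_x$ at $V_t$, so its norm is at most $7M/\ell$. Taking expectations and integrating in time gives \eqref{eq:mean} for $Y$. For $X$ it holds with no remainder.

Lemma \ref{lem:convex} also gives $|B_x(V_t)-B_x(y)|\le7\eta M$, whence $EB_x(V_t)=D_{\sigma\sqrt t}(x)+O(\eta\Lambda(x))$. Substitute this and \eqref{eq:mean} into $EU(V_t)=U(x)+\langle\nabla U(x),EV_t-x\rangle+EB_x(V_t)$.
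\end{proof}

The next lemma is the reason our constants do not depend on the dimension. Differentiating a $d$-dimensional Gaussian kernel in $s$ would cost powers of $d$. We differentiate only a one-dimensional kernel, and use convexity in the other directions.

\begin{lemma}\label{lem:mixed}
Let $u$ be a unit vector, and put $f(y,s)=F(x+yu,s)$ for $y\in\R$. For $a>0$, $|y|\le a$ and $j=1,2$,
\[
\int_a^{2a}|\partial_y\partial_s^jf(y,s)|\,ds\le Ca^{-j}D_{4a}(x).
\]
\end{lemma}
\begin{proof}
Replacing $U$ by $B_x$ changes $f$ by a function of $y$ alone, so we make this replacement. Let $Z'=Z-\langle Z,u\rangle u$, and let $\varphi_s$ be the density of $\mathcal N(0,s^2)$ on $\R$. Then
\[
f(y,s)=\int_\R\Phi(z,s)\varphi_s(z-y)\,dz,\qquad\Phi(z,s)=EB_x(x+zu+sZ').
\]
For each $z$, the function $\Phi(z,\cdot)$ is non-negative, even and convex. It is smooth for $s>0$, with derivatives growing at most linearly in $z$, locally uniformly in $s$. Thus $\Phi$, $\partial_s\Phi$ and $\partial_s^2\Phi$ are non-negative for $s>0$, and $\partial_s\Phi(z,2a)\le\Phi(z,4a)/(2a)$. It follows that
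\[
\int_a^{2a}|\partial_s^i\Phi(z,s)|\,ds\le a^{1-i}\,\Phi(z,4a),\qquad i=0,1,2 .
\]
For $s\in[a,2a]$ and $|y|\le a$, scaling to $a=1$ shows that
\[
|\partial_y\partial_s^i\varphi_s(z-y)|\le Ca^{-1-i}\varphi_{4a}(z),\qquad i=0,1,2 .
\]
By the Leibniz rule, the integral in the statement is at most $Ca^{-j}\int\Phi(z,4a)\varphi_{4a}(z)\,dz$. The last integral equals $EB_x(x+4aZ)=D_{4a}(x)$.
\end{proof}

\begin{lemma}\label{lem:corrector}
There is a continuous function $w:\R^d\to\R$ with $|w|\le CG\ell\sqrt d$ such that, for all $x$ and all $|v|\le\ell$,
\begin{align}
w(x)-\heat w(x)&=\int_0^1D_{\ell\sqrt t}(x)\,dt-\tfrac12D_\ell(x),\label{eq:poisson}\\
|w(x+v)-w(x)|&\le C\Lambda(x)|v|/\ell .\label{eq:wlip}
\end{align}
\end{lemma}
\begin{proof}
For a function $f$ on $[0,\infty)$ define the trapezoidal errors
\[
\mathcal T_nf=\int_n^{n+1}f(\ell\sqrt t)\,dt-\tfrac12\big(f(\ell\sqrt n)+f(\ell\sqrt{n+1})\big).
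\]
If $f$ is smooth on $(0,\infty)$ and $n\ge1$, then $|\mathcal T_nf|\le\int_n^{n+1}|\partial_t^2[f(\ell\sqrt t)]|\,dt$. Substituting $s=\ell\sqrt t$ gives
\begin{equation}\label{eq:trap}
\sum_{n\ge k}|\mathcal T_nf|\le\ell^2\int_{\ell\sqrt k}^\infty\Big(\frac{|f''(s)|}{s}+\frac{|f'(s)|}{s^2}\Big)ds,\qquad k\ge1 .
\end{equation}
Let $Q_n(x)=\mathcal T_nF(x,\cdot)$ and $w=\sum_{n\ge0}Q_n$. The right side of \eqref{eq:poisson} is $Q_0(x)$, and $|Q_0|\le G\ell\sqrt d$. Since $\partial_s^2F\ge0$ and $0\le\partial_sF\le G\sqrt d$, the estimate \eqref{eq:trap} gives $\sum_{n\ge k}|Q_n|\le2G\ell\sqrt{d/k}$. So the series converges uniformly, and $w$ obeys the stated bound. Moreover $\heat Q_n=Q_{n+1}$, which proves \eqref{eq:poisson}.

For \eqref{eq:wlip}, note that the functions $Q_n$ are unchanged when $U$ is replaced by $B_x$. After this replacement each $F(\cdot,s)$ is convex and non-negative. Lemma \ref{lem:convex} then gives $|F(x+v,s)-F(x,s)|\le7D_{2\ell}(x)|v|/\ell$ for $0\le s\le\ell$, which handles $Q_0$. For the other terms, write $v=|v|u$ and apply \eqref{eq:trap} to
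\[
f(s)=F(x+v,s)-F(x,s)=\int_0^{|v|}\partial_y[F(x+yu,s)]\,dy .
\]
Using Lemma \ref{lem:mixed} on each interval $[2^j\ell,2^{j+1}\ell]$, we obtain
\[
\sum_{n\ge1}|Q_n(x+v)-Q_n(x)|\le C\ell^2|v|\sum_{j\ge0}\frac{D_{2^{j+2}\ell}(x)}{(2^j\ell)^3}=C\Lambda(x)\frac{|v|}\ell .\qedhere
\]
\end{proof}

\begin{prop}\label{prop:quad}
Let $\Psi=\frac12U-w$. Then
\[
E\int_0^\gamma\big(U(V_t)-U(x)\big)\,dt=\gamma\big(E\Psi(V_\gamma)-\Psi(x)\big)+O(\gamma\eta\Lambda(x)).
\]
\end{prop}
\begin{proof}
Apply \eqref{eq:wlip} at the point $x+\sigma W_\gamma$, which is within $\eta\ell$ of $V_\gamma$. With \eqref{eq:HLambda} this gives $Ew(V_\gamma)=\heat w(x)+O(\eta\Lambda(x))$. By \eqref{eq:meanU} at $t=\gamma$ and \eqref{eq:poisson},
\[
E\Psi(V_\gamma)-\Psi(x)=\int_0^1D_{\ell\sqrt t}(x)\,dt-\frac\gamma2|\nabla U(x)|^2+O(\eta\Lambda(x)).
\]
By \eqref{eq:meanU} again, the average of $EU(V_t)-U(x)$ over $t\in[0,\gamma]$ has the same expansion.
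\end{proof}

\section{Proofs of Theorems \ref{th:main} and \ref{th:lip}}

\begin{proof}[Proof of Theorem \ref{th:lip}]
By conditioning we may take $\xi$ deterministic. Let $T=N\gamma$, $A=G^2T+\sigma^2d$ and $\varepsilon^2=\gamma A\min\{1,\eta\}$. We must show that $\|\sup_{t\le T}|e_t|\|_p\le Cp\varepsilon$. We have $\gamma^2G^2\le\gamma A$ and $\gamma^2G^2=\gamma\sigma^2\eta^2\le\gamma A\eta^2$, so $\gamma G\le\varepsilon$.

\textit{Step i)} We analyse one step of the pair $(X,Y)$ from arbitrary points $(x,y)$. Put $v=\nabla U(x)$ and $v'=\nabla U(y)$. By the chain rule and the subgradient inequality at $Y_t$,
\begin{equation}\label{eq:evi}
\frac{|e_\gamma|^2-|e_0|^2}2=\int_0^\gamma\langle\nabla U(Y_t)-v,e_t\rangle\,dt\le\int_0^\gamma\big(U(X_t)-U(Y_t)-\langle v,e_t\rangle\big)\,dt .
\end{equation}
The last integrand equals $B_x(X_t)-B_x(Y_t)$, which is at most $B_x(x+\sigma W_t)+2\gamma G^2$. Hence, for every value of $\eta$,
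\begin{equation}\label{eq:crude}
E|e_\gamma|^2\le|e_0|^2+2\gamma D_\ell(x)+4\gamma^2G^2 .
\end{equation}

Now let $\eta\le1$. The same integrand can be written as
\[
\big(U(X_t)-U(x)\big)-\big(U(Y_t)-U(y)\big)-B_x(y)-\langle v,e_t-e_0\rangle .
\]
Proposition \ref{prop:quad} applies to the first two terms. By \eqref{eq:mean}, $E(e_t-e_0)=-t(v-v')+O(\gamma\Lambda(y)/\ell)$. With $z=\gamma v/2$, the last two terms therefore contribute
\[
\gamma\big(\langle z,v-v'\rangle-B_x(y)\big)+O(\gamma\eta\Lambda(y))
\]
to the expectation of the right side of \eqref{eq:evi}. Expanding the definitions gives the three-point identity
\[
\langle z,v-v'\rangle-B_x(y)=B_y(y+z)-B_x(y+z).
\]
This is at most $B_y(y+z)$. Since $B_y(y)=0$ and $|z|\le\eta\ell$, Lemma \ref{lem:convex} gives $B_y(y+z)\le7\eta D_\ell(y)$. Thus the function $\mathcal E(x,y)=\frac12|x-y|^2-\gamma\Psi(x)+\gamma\Psi(y)$ satisfies
\begin{equation}\label{eq:fine}
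E\,\mathcal E(X_\gamma,Y_\gamma)\le\mathcal E(x,y)+C\gamma\eta\big(\Lambda(x)+\Lambda(y)\big).
\end{equation}

\textit{Step ii)} We return to $X_0=Y_0=\xi$, and claim that
\begin{equation}\label{eq:stopped}
E|e_{t_\tau}|^2\le C\varepsilon^2
\end{equation}
for every stopping time $\tau\le N$ of the Markov chain $(X_{t_k},Y_{t_k})$. For $\eta\ge1$ this follows from \eqref{eq:crude}, optional stopping and Lemma \ref{lem:occupation}. For $\eta\le1$, the same argument with \eqref{eq:fine} gives $E\,\mathcal E(X_{t_\tau},Y_{t_\tau})\le C\gamma\eta A=C\varepsilon^2$. Since $G\ell=\eta\sigma^2$, Lemma \ref{lem:corrector} gives
\[
\gamma|\Psi(x)-\Psi(y)|\le\tfrac12\gamma G|x-y|+C\gamma\eta\sigma^2\sqrt d\le\tfrac14|x-y|^2+C\varepsilon^2 .
\]
So $\mathcal E(x,y)\ge\frac14|x-y|^2-C\varepsilon^2$, and \eqref{eq:stopped} follows.

\textit{Step iii)} Let $S=\max_{k\le N}|e_{t_k}|$, and let $\bar P(s)$ be the supremum of $P(S\ge s)$ over all deterministic initial conditions. Let $\tau$ be the first $k$ with $|e_{t_k}|\ge\lambda$, where $\lambda$ is a large absolute multiple of $\varepsilon$. By \eqref{eq:stopped} for $\tau\wedge N$, we can arrange that $P(\tau\le N)\le1/2$ for every initial condition.

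During one step $e$ moves by at most $2\gamma G\le2\varepsilon$, so $|e_{t_\tau}|\le\lambda+2\varepsilon$. By \eqref{eq:restart} at time $t_\tau$ and the Markov property,
\[
\bar P(s+\lambda+2\varepsilon)\le\tfrac12\bar P(s),\qquad s\ge0 .
\]
Hence $P(S\ge s)\le2e^{-cs/\varepsilon}$, and $\|S\|_p\le Cp\varepsilon$. Finally $\sup_{t\le T}|e_t|\le S+2\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Assume $x_*=0$. Let $N=\lceil1/(\gamma\mu)\rceil$, so that $T=N\gamma\in[1/\mu,2/\mu]$. First let $\xi=x$ be deterministic, and put
\[
G_x=m+L(|x|+\rho),\qquad S=\sup_{t\le T}|e_t|,\qquad R=m+L\max\Big\{\max_{k\le N}|x_k|,\ \sup_{t\le T}|Y_t|\Big\}.
\]
Lemma \ref{lem:moments} gives $\|R\|_{4p}\le C_pG_x$.

For $j\ge0$ let $K_j=2^jG_x$ and $U_j(y)=\inf_z\{U(z)+K_j|y-z|\}$. This function is convex and $K_j$-Lipschitz. It agrees with $U$ wherever $|\nabla U|\le K_j$, and in particular on the open set $\{y:m+L|y|<K_j\}$. Choose its subgradient to agree with $\nabla U$ on that set, and let $S_j$ be the analogue of $S$ for $U_j$. On the event $\{R<K_j\}$ the two schemes coincide up to time $T$. So do the two diffusions, by the pathwise argument of Proposition \ref{prop:wp}. Thus $S=S_j$ on this event.

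Since $K_j^2T\ge L^2\rho^2/\mu\ge d/\beta$, Theorem \ref{th:lip} gives
\[
\|S_j\|_{2p}\le C_p(\beta\mu)^{-1/2}r(\gamma\beta K_j^2)\le C_p2^{3j/2}(\beta\mu)^{-1/2}r(\gamma\beta G_x^2).
\]
Markov's inequality gives $P(R\ge K_{j-1})^{1/(2p)}\le C_p2^{-2j}$. By H\"older's inequality,
\begin{equation}\label{eq:window}
\|S\|_p\le\|S_0\|_p+\sum_{j\ge1}\|S_j\|_{2p}\,P(R\ge K_{j-1})^{1/(2p)}\le C_p(\beta\mu)^{-1/2}r(\gamma\beta G_x^2).
\end{equation}

Now let $\xi$ be general. We have $r(\gamma\beta G_x^2)\le(1+G_x/G)^2r(\gamma\beta G^2)$, and $\sup_k\|G_{x_k}\|_{2p}\le C_pG$ by Lemma \ref{lem:moments}. Apply \eqref{eq:window} conditionally on the past at time $iT$, and use \eqref{eq:restart}. For $t\in[iT,(i+1)T]$ this gives
\[
\|e_t\|_p\le e^{-\mu(t-iT)}\|e_{iT}\|_p+C_p(\beta\mu)^{-1/2}r(\gamma\beta G^2).
\]
Since $e_0=0$ and $\mu T\ge1$, summing a geometric series proves \eqref{eq:main}.
\end{proof}

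\section{Proof of Theorem \ref{th:lower}}
Replacing $Y_t$ by $\sqrt{\beta\mu}\,Y_{t/\mu}$ and $U(x)$ by $\beta U(x/\sqrt{\beta\mu})$, we may assume $\beta=\mu=1$. In this section we put
\[
h=\frac1{2n},\qquad\eta=\sqrt{hd},
\]
and until the final step we assume $\eta\le1/4$.

We shall construct a random vector which is orthogonal to every function of the observations, but strongly correlated with the solution. Lemma \ref{lem:potential} provides the potential. Lemma \ref{lem:jacobian} shows that its kinks have an effect of order $d$ on the derivative of the flow. Lemma \ref{lem:predict} shows that, over a time $h$, most of this effect takes place in a predictable subspace whose mean dimension is only of order $\eta$.

Given real numbers $(b_a)$ indexed by $a\in\{-1,1\}^d$, define
\[
g_0(x)=\max_a\{\langle a,x\rangle+b_a\},\qquad\Gamma_a(x)=g_0(x)-\langle a,x\rangle-b_a\ge0 .
\]
Let $a_0(x)$ be a maximiser, with ties broken by a fixed rule. The function $g_0$ is convex and $\sqrt d$-Lipschitz.

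\begin{lemma}\label{lem:potential}
There are absolute constants $c_0,C_0>0$ and a choice of $(b_a)$ such that the probability measure $\pi_0\propto e^{-|x|^2/2-g_0(x)}$ satisfies
\begin{equation}\label{eq:good}
\int|x|^2\,d\pi_0<(1-c_0)d,\qquad\int e^{|x|/\sqrt d}\sum_{a\ne a_0(x)}e^{-\Gamma_a(x)/(2\eta)}\,d\pi_0<C_0\eta .
\end{equation}
\end{lemma}
\begin{proof}
Let the variables $e^{-b_a}$ be independent standard exponentials, and fix $x$. Then the variables $T_a=e^{-b_a-\langle a,x\rangle}$ are independent exponentials with rates $\lambda_a=e^{\langle a,x\rangle}$. Their minimum $T_*=e^{-g_0(x)}$ is exponential with rate $\Sigma=\sum_a\lambda_a=\prod_i2\cosh x_i$. Given $T_*$ and $a_0$, each $T_a-T_*$ with $a\ne a_0$ is again exponential with rate $\lambda_a$. So $\Gamma_a=\log(T_a/T_*)$ has conditional density at most $\lambda_aT_*e^u$ at $u>0$. It follows that
\begin{equation}\label{eq:race}
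Ee^{-g_0(x)}=\frac1\Sigma,\qquad E\Big[e^{-g_0(x)}\sum_{a\ne a_0}e^{-\Gamma_a/(2\eta)}\Big]\le\Sigma\,ET_*^2\int_0^\infty e^{u-u/(2\eta)}\,du\le\frac{8\eta}\Sigma .
\end{equation}

Now reweight the law of $(b_a)$ in proportion to the normalising constant of $\pi_0$. Let $\nu$ be the probability measure on $\R$ with density proportional to $e^{-t^2/2}/\cosh t$. Integration by parts shows that its second moment is $v=1-\int t\tanh t\,d\nu<1$. By \eqref{eq:race}, under the reweighted law the first integral in \eqref{eq:good} has mean $vd$. The second has mean at most
\[
8\eta\int e^{|x|/\sqrt d}\,d\nu^{\otimes d}\le8\eta\int e^{1+|x|^2/(4d)}\,d\nu^{\otimes d}\le8e\eta\int e^{t^2/4}\,d\nu\le C\eta .
\]
Take $c_0=(1-v)/2$. By Markov's inequality, the two conditions fail with probabilities at most $2v/(1+v)<1$ and $C/C_0$. For large $C_0$ these sum to less than one.
\end{proof}

Fix such $(b_a)$. Let $g$ be the convolution of $g_0$ with a smooth even probability density supported in the ball of radius $\delta$. Put $U=|x|^2/2+g$ and $\pi\propto e^{-U}$. We take $\delta$ so small that $2\sqrt d\,\delta<\eta$ and that \eqref{eq:good} holds with $\pi$ in place of $\pi_0$. This is possible because $d\pi/d\pi_0\to1$ uniformly as $\delta\to0$. The function $g$ is convex and $\sqrt d$-Lipschitz, its derivatives of every positive order are bounded, and
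\begin{equation}\label{eq:g}
g_0\le g\le g_0+\eta,\qquad\int|\nabla U|^2\,d\pi\le4d .
\end{equation}

Let $Y$ solve \eqref{eq:SDE} on $[0,1]$ with $Y_0\sim\pi$, and put $H_s=\nabla^2g(Y_s)$. Let $J_s$ be the derivative at $Y_s$ of the flow from time $s$ to time $1$. Then
\begin{equation}\label{eq:jac}
\frac d{ds}J_s=J_s(I+H_s),\qquad J_1=I,\qquad\|J_s\|_{\mathrm{op}}\le1 .
\end{equation}
The Malliavin derivative of $Y_1$ at time $s$ is $\sqrt2J_s$. Hence the duality formula \cite[Sections 1.3 and 2.2]{Nua} states that, for every bounded adapted process $M$ of symmetric matrices,
\begin{equation}\label{eq:duality}
E\Big\langle Y_1,\int_0^1M_s\,dW_s\Big\rangle=\sqrt2\,E\int_0^1\tr(J_sM_s)\,ds .
\end{equation}

\begin{lemma}\label{lem:jacobian}
There is an absolute constant $c_1>0$ such that $E\tr(J_sH_s)\ge c_1d$ for all $s\in(0,1)$.
\end{lemma}
\begin{proof}
Let $P_t$ be the semigroup of $Y$. The negative of its generator is self-adjoint on $L^2(\pi)$. Its spectrum lies in $\{0\}\cup[1,\infty)$, because $U$ is $1$-strongly convex \cite[Section 4.8]{BGL}. Let $\omega$ be the sum of the spectral measures of the $d$ centred coordinate functions. It is carried by $[1,\infty)$, and
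\[
\int d\omega\le\int|x|^2\,d\pi\le(1-c_0)d,\qquad\int u\,d\omega(u)=d,\qquad\int u^2\,d\omega(u)=\int|\nabla U|^2\,d\pi\le4d .
\]
By stationarity and the Markov property,
\[
E\tr J_s=\sum_{i=1}^d\int\langle\nabla x_i,\nabla P_{1-s}x_i\rangle\,d\pi=\int ue^{-u(1-s)}\,d\omega(u).
\]
Differentiating in $s$ and using \eqref{eq:jac}, we find
\[
E\tr(J_sH_s)=\int u(u-1)e^{-u(1-s)}\,d\omega(u)\ge\int e^{-u}(u-1)\,d\omega(u).
\]
The non-negative measure $(u-1)\,d\omega(u)$ has mass at least $c_0d$ and first moment at most $4d$. By Jensen's inequality the last integral is at least $c_0e^{-4/c_0}d$.
\end{proof}

For a parameter $\lambda\ge4$, let $S(x)=\{a:\Gamma_a(x)\le\lambda\eta\}$. Let $\Pi(x)$ be the orthogonal projection onto the span of $\{a-a_0(x):a\in S(x)\}$. We write $|\cdot|_{\tr}$ for the trace norm of a matrix.

\begin{lemma}\label{lem:predict}
One has
\[
E\rank\Pi(Y_0)\le C_0e^{\lambda/2}\eta,\qquad E\int_0^h\big|H_t(I-\Pi(Y_0))\big|_{\tr}\,dt\le Ce^{-\lambda/4}\eta^2 .
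\]
\end{lemma}
\begin{proof}
Write $a_0=a_0(Y_0)$ and $S=S(Y_0)$. The rank is at most $\#S-1\le e^{\lambda/2}\sum_{a\ne a_0}e^{-\Gamma_a(Y_0)/(2\eta)}$. So the first bound follows from \eqref{eq:good}.

For the second, let $\tau$ be the minimum of $h$ and the first time at which $\Gamma_a(Y_t)\le\eta$ for some $a\notin S$. Let $t<\tau$. Each $\Gamma_a$ is $2\sqrt d$-Lipschitz, so on a ball about $Y_t$ of radius larger than $\delta$, only elements of $S$ attain the maximum in $g_0$. Near $Y_t$ the gradient of $g$ therefore lies in the convex hull of $S$. Since $H_t$ is symmetric, $H_t(I-\Pi(Y_0))=0$. At all times $|H_t(I-\Pi(Y_0))|_{\tr}\le\tr H_t=\Delta g(Y_t)$. It thus suffices to bound $E\int_\tau^h\Delta g(Y_t)\,dt$.

Define
\[
\zeta_a=\sup_{t\le h}\langle a-a_0,Y_t-Y_0\rangle,\qquad\Theta=\sum_{a\ne a_0}\exp\Big(\frac{\zeta_a-\Gamma_a(Y_0)/2}\eta\Big).
\]
We have $Y_t=e^{-t}Y_0-\int_0^te^{s-t}\nabla g(Y_s)\,ds+\sqrt2\,e^{-t}\int_0^te^s\,dW_s$. Hence
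\[
\zeta_a\le2h\sqrt d\,\big(|Y_0|+\sqrt d\big)+\sqrt2\,\sup_{t\le h}\int_0^te^s\langle a-a_0,dW_s\rangle .
\]
Given $Y_0$, the last term is the supremum of a Gaussian martingale with variance at most $C\eta^2$. The reflection principle gives $E[e^{\zeta_a/\eta}\mid Y_0]\le Ce^{|Y_0|/\sqrt d}$. By \eqref{eq:good}, $E\Theta\le C\eta$.

If $\tau<h$, then some $a\notin S$ satisfies $\eta\ge\Gamma_a(Y_\tau)\ge\Gamma_a(Y_0)-\zeta_a$. On this event we therefore have $\Theta\ge\theta_0:=e^{\lambda/2-1}\ge1$. Let $f(y)=g(y)-\langle a_0,y\rangle-b_{a_0}$. By \eqref{eq:g} we have $f\ge0$, and on the same event
\[
f(Y_h)\le\eta+\max_a\big(\zeta_a-\Gamma_a(Y_0)\big)\le\eta(1+\log\Theta)\le2\eta\sqrt\Theta\le2\eta\,\theta_0^{-1/2}\Theta .
\]
Apply It\^o's formula to $f$ on $[\tau,h]$, and use $|\nabla f|\le2\sqrt d$ and \eqref{eq:g}. This gives
\begin{align*}
E\int_\tau^h\Delta g(Y_t)\,dt&\le E\big[f(Y_h)1_{\tau<h}\big]+2\sqrt d\int_0^hE\big[|\nabla U(Y_t)|1_{\tau<h}\big]\,dt\\
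&\le2\eta\,\theta_0^{-1/2}E\Theta+4hd\,(E\Theta/\theta_0)^{1/2}\le Ce^{-\lambda/4}\eta^2 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
\textit{Step i)} We first treat sufficiently small $\eta$. By stationarity we may shift time so that $[T-1,T]$ becomes $[0,1]$. The earlier history then forms an initial $\sigma$-field $\mathcal F_0$, independent of the later increments of $W$. We may assume that $\widehat Y$ is square integrable.

Among the $2n$ intervals $I_k=[kh,(k+1)h]$, choose $n$ whose interiors contain no observation time, and call the set of their indices $\mathcal K$. Put
\[
\Pi_k=\Pi(Y_{kh}),\qquad\psi_k(s)=\frac{(s-kh)((k+1)h-s)}{h^2},\qquad\Xi=-\sum_{k\in\mathcal K}\Pi_k\int_{I_k}\psi_k'(s)\,dW_s .
\]
Since $\int_{I_k}\psi_k'=0$, the $k$th stochastic integral is a centred function of the Brownian bridge on $I_k$. This bridge is independent of $\mathcal F_0$ together with the path of $W$ outside the interior of $I_k$. In particular it is independent of the pair $(\widehat Y,\Pi_k)$. Thus $E\langle\widehat Y,\Xi\rangle=0$, and
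\begin{equation}\label{eq:CS}
E\langle Y_1,\Xi\rangle\le\|Y_1-\widehat Y\|_2\,\|\Xi\|_2 .
\end{equation}

By \eqref{eq:duality}, integration by parts in $s$, and \eqref{eq:jac},
\[
E\langle Y_1,\Xi\rangle=\sqrt2\sum_{k\in\mathcal K}E\int_{I_k}\psi_k(s)\tr\big(J_s(I+H_s)\Pi_k\big)\,ds .
\]
Because $\|J_s\|_{\mathrm{op}}\le1$, the trace is at least $\tr(J_sH_s)-|H_s(I-\Pi_k)|_{\tr}-\rank\Pi_k$. On $I_k$ we have $0\le\psi_k\le1$ and $\int\psi_k=h/6$, and also $h\le\eta^2$. Lemmas \ref{lem:jacobian} and \ref{lem:predict} and stationarity now give
\[
E\langle Y_1,\Xi\rangle\ge\sqrt2\,n\eta^2\Big(\frac{c_1}6-Ce^{-\lambda/4}-C_0e^{\lambda/2}\eta\Big).
\]
Fix $\lambda$ as a large absolute constant. Then there is an absolute integer $n_0\ge8$ such that the right side is at least $cn\eta^2$ whenever $n\ge n_0d$. On the other hand, the It\^o isometry gives
\[
\|\Xi\|_2^2=\frac n{3h}\,E\rank\Pi(Y_0)\le Cn^2\eta .
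\]
Substituting into \eqref{eq:CS}, we conclude that
\begin{equation}\label{eq:block}
\|Y_1-\widehat Y\|_2^2\ge c\eta^3\ge c(d/n)^{3/2},\qquad n\ge n_0d .
\end{equation}

\textit{Step ii)} Now let $d$ and $n$ be arbitrary. Increasing $n$ only enlarges the class of methods, so at the cost of an absolute factor we may assume $n\ge n_0$. Let $d'=\min\{d,\lfloor n/n_0\rfloor\}$. Form $\lfloor d/d'\rfloor$ disjoint blocks of $d'$ coordinates. Let $g$ be the sum over the blocks of the function constructed above for the pair $(d',n)$. Then $g$ is convex and $\sqrt d$-Lipschitz, and the blocks of $Y$ are independent. The bound \eqref{eq:block} applies to each block, after the initial conditions and noise of all other coordinates are included in $\mathcal F_0$. Summing over the blocks,
\[
\|Y_1-\widehat Y\|_2^2\ge c\,\frac d{d'}\Big(\frac{d'}n\Big)^{3/2}\ge c\,\frac dn\min\Big\{1,\frac dn\Big\}^{1/2}=c\,r(d/n)^2 .\qedhere
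\]
\end{proof}

\section{Examples}
We end with a class of posteriors covered by Theorem \ref{th:main}, and an application in which it matters that the strong order exceeds $1/2$.

\subsection{Bayesian inference with non-smooth terms}
Let $\beta=1$ and $U=f+g$, where $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $g$ is convex and $K$-Lipschitz. Then $|\nabla f(x_*)|\le K$, so \textbf{A2} holds with $m=2K$. For $\xi=x_*$ and $\gamma\le\mu/(2L^2)$, Theorem \ref{th:main} gives
\[
\sup_{t\ge0}\|X_t-Y_t\|_p\le C_p\,\mu^{-1/2}\big(K^2+L^2d/\mu\big)^{3/4}\gamma^{3/4}.
\]
For the Laplacian likelihood $g(x)=b^{-1}\sum_{i=1}^k|y_i-x|$ one may take $K=k/b$. The orders obtained for this model in \cite{JS} are $1/2$ when $d=1$ and $1/4$ when $d\ge2$. For the lasso penalty with weight $\alpha$ one has $K=\alpha\sqrt d$. For anisotropic total variation with weight $\alpha$ on a rectangular image with $d$ pixels one has $K\le4\alpha\sqrt d$. In these last two cases the discontinuities lie on intersecting hyperplanes, which the compactness hypothesis of \cite{JS} excludes.

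\subsection{Unbiased estimation}
Assume \textbf{A1} and \textbf{A2}, and let $\phi:\R^d\to\R$ be $1$-Lipschitz. We insert Theorem \ref{th:main} into the randomised multilevel construction of \cite{RG}, with time horizons growing with the level as in \cite{FG}. Put
\[
\bar G=m+L\sqrt{d/(\beta\mu)},\qquad\gamma_j=\frac{2^{-j}}{2\beta\bar G^2},
\]
and let $T_j$ be the least multiple of $\gamma_0$ exceeding $(j+\log2d)/\mu$. Start ULA with stepsize $\gamma_j$ from $x_*$ at time $-T_j$, and call its value at time zero $x^{(j)}$. All levels use the same two-sided Brownian motion.

By the contraction in Proposition \ref{prop:wp}, this motion drives a stationary solution $Y^*$, and $\|Y^*_t-x_*\|_2^2\le d/(\beta\mu)$. Since $\gamma_0\le\mu/(2L^2)$, Theorem \ref{th:main} applies with $G\le2\bar G$. It gives
\[
\|x^{(j)}-Y_0^*\|_2\le C(\beta\mu)^{-1/2}2^{-3j/4}.
\]
Draw an independent level $N\ge1$ with probabilities $p_j\propto2^{-5j/4}$, and return
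\[
\phi(x^{(0)})+\frac{\phi(x^{(N)})-\phi(x^{(N-1)})}{p_N}.
\]
The mean telescopes to exactly $\int\phi\,d\pi_\beta$. The variance is at most $C/(\beta\mu)$, by the Poincar\'e inequality for $\pi_\beta$ and the convergence of $\sum_j2^{-3j/2}/p_j$. The expected number of subgradient evaluations is at most
\[
C\sum_{j\ge1}p_j\frac{T_j}{\gamma_j}\le C\,\frac{\beta\bar G^2}{\mu}\log2d .
\]
With strong order $1/2$, no choice of $(p_j)$ would make both series converge.

\begin{thebibliography}{99}
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{CC} J. M. C. Clark and R. J. Cameron. The maximum rate of convergence of discrete approximations for stochastic differential equations. In \emph{Stochastic Differential Systems}. Springer, 1980.
\bibitem{DGL} K. Dareiotis, M. Gerencs\'er and K. L\^e. Quantifying a convergence theorem of Gy\"ongy and Krylov. arXiv:2101.12185.
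\bibitem{DMM} A. Durmus, S. Majewski and B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem{Ell} S. Ellinger. Sharp lower error bounds for strong approximation of SDEs with piecewise Lipschitz continuous drift coefficient. arXiv:2303.05346.
\bibitem{FG} W. Fang and M. B. Giles. Adaptive Euler--Maruyama method for SDEs with nonglobally Lipschitz drift. \emph{Ann. Appl. Probab.} 30, 2020.
\bibitem{FH} L. Fruehwirth and A. Habring. Ergodicity of Langevin dynamics and its discretizations for non-smooth potentials. Preprint, 2024.
\bibitem{JLMS} T. Johnston, I. Lytras, N. Makras and S. Sabanis. The performance of the unadjusted Langevin algorithm without smoothness assumptions. arXiv:2502.03458.
\bibitem{JS} T. Johnston and S. Sabanis. Convergence of the unadjusted Langevin algorithm for discontinuous gradients. arXiv:2312.01950.
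\bibitem{KS} I. Karatzas and S. E. Shreve. \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer, 1991.
\bibitem{Le} K. L\^e. Quantitative John--Nirenberg inequality for stochastic processes of bounded mean oscillation. Preprint, 2022.
\bibitem{Leh} J. Lehec. The Langevin Monte Carlo algorithm in the non-smooth log-concave case. \emph{Ann. Appl. Probab.} 33, 2023.
\bibitem{LMS} I. Lytras, N. Makras and S. Sabanis. The tamed subgradient unadjusted Langevin algorithm beyond convexity. arXiv:2608.06283.
\bibitem{MRY} T. M\"uller-Gronbach, C. Rauh\"ogger and L. Yaroslavtseva. On the performance of the Euler--Maruyama scheme for multidimensional SDEs with discontinuous drift coefficient. arXiv:2504.01630.
\bibitem{MY1} T. M\"uller-Gronbach and L. Yaroslavtseva. A strong order 3/4 method for SDEs with discontinuous drift coefficient. \emph{IMA J. Numer. Anal.} 42, 2022.
\bibitem{MY2} T. M\"uller-Gronbach and L. Yaroslavtseva. Sharp lower error bounds for strong approximation of SDEs with discontinuous drift coefficient by coupling of noise. arXiv:2010.00915.
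\bibitem{Naz} F. Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}. Springer, 2003.
\bibitem{NS} A. Neuenkirch and M. Sz\"olgyenyi. The Euler--Maruyama scheme for SDEs with irregular drift: convergence rates via reduction to a quadrature problem. arXiv:1904.07784.
\bibitem{NSV} R. H. Nochetto, G. Savar\'e and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. \emph{Comm. Pure Appl. Math.} 53, 2000.
\bibitem{Nua} D. Nualart. \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer, 2006.
\bibitem{RG} C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63, 2015.
\bibitem{XZ1} Y. Xin and Z. Zhang. Poisson-corrector complexity bounds for Moreau--Yosida unadjusted Langevin sampling. arXiv:2609.12594.
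\bibitem{XZ2} Y. Xin and Z. Zhang. Near-linear accuracy bounds for Moreau--Yosida unadjusted Langevin sampling. arXiv:2609.40193.
\end{thebibliography}
\end{document}
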